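# Sampling Interacting Points under Bounded Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many draws from an unknown proposal are needed to select $k$ of them whose joint law is the proposal reweighted by a given interaction? For $k=1$ the answer is given by the coverage profile, but applying that answer to $k$-tuples typically costs exponentially many draws. We introduce *joint coverage*, which controls each $s$-point marginal of the target at scale $R^s$. It gives a lower bound on every instance, even for samplers that know the proposal. We then construct a sampler that does not know the proposal and attains this bound, up to logarithmic factors and the spectral independence constant of the interaction. The dependence on that constant is unavoidable. For log-concave interactions, such as determinants and matroid constraints, only the one-point marginal matters. Sampling then takes a number of draws nearly linear in $k$, whereas estimating the partition function can take quadratically many. As an application, we extend near-linear domain sparsification from strongly Rayleigh distributions to all distributions with a log-concave generating polynomial.

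## 1 Introduction

Block and Shetty [1] study a target $\nu\propto\lambda\mu$ that is accessible only through draws from a proposal $\mu$ and evaluations of an unnormalized weight $\lambda$. They show that coverage governs the cost of selecting one point with law close to $\nu$. They also show that this is cheaper than estimating the partition function.

Many tasks call for several points that interact. Examples are a diverse batch of generations from a language model, a regression design, a basis of a matroid, and a configuration of spins. The target is then $\nu\propto\lambda\,\mu^{\otimes k}$. Treating each $k$-tuple as one proposal typically costs $e^{\Theta(k)}$ draws. One can do better by weighting all $k$-subsets of the draws and resampling. However, the natural analysis of that method needs the total weight to concentrate, which amounts to estimating the partition function. This leads to our question:

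> *How many draws from an unknown proposal does it take to select $k$ interacting points, and can this be done long before the partition function is estimable?*

The answer involves two quantities. The first is the scale $R$ at which the marginals of $\nu$ are covered by $\mu$ (Definition 1). The second is the spectral independence constant $C(\lambda)\in[1,k]$ (Definition 2).

**Theorem 1** (Informal version of Theorems 3–5 and Proposition 1). *Let $R$ be the smallest number such that, after a small part of $\nu$ is discarded, each $s$-point correlation function is at most $R^s$. Every sampler needs $R$ draws, even if it knows $\mu$. A sampler that does not know $\mu$ succeeds with $\widetilde O(C(\lambda)R)$ draws, and the factor $C(\lambda)$ cannot be improved in general.*

Estimating the partition function can require $kR/\varepsilon^2$ draws even when $C(\lambda)=1$. The separation between sampling and counting found in [1] therefore grows with $k$ and persists at constant accuracy.

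The result also applies to *domain sparsification*, which reduces sampling a $k$-subset of a large ground set to sampling on a few small ground sets. Anari, Liu and Vuong [5] achieved size $\widetilde O(k)$ for strongly Rayleigh distributions, and presented this as a discrete analogue of the Kannan–Lovász–Simonovits conjecture. For general log-concave distributions, the best earlier bounds we know of are larger polynomials in $k$ [3, 4].

**Theorem 2** (Informal version of Theorem 7). *Given constant-factor overestimates of the marginals, sampling any distribution on $k$-sets with a log-concave generating polynomial reduces to $O(\log k\cdot\log(1/\varepsilon))$ sampling problems on $O(k\log^3k)$ elements.*

Section 2 sets up the problem, Section 3 states the main results, and Section 4 treats log-concave interactions. Section 5 describes the samplers and the proof ideas, and Section 6 discusses related work. Full proofs are in the appendices.

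## 2 Problem Setup and Preliminaries

Let $\mu$ be a probability measure on $\mathcal X$, and let $\lambda:\mathcal X^k\to[0,\infty)$ be symmetric and measurable. Assume that $Z(\mu)=\int\lambda\,d\mu^{\otimes k}\in(0,\infty)$, and put $\nu=\lambda\mu^{\otimes k}/Z(\mu)$.

A *sampler* receives $n$ independent draws from $\mu$, evaluates $\lambda$ as often as it likes, and returns $k$ of the draws, with distinct indices. It is *blind* if it does not depend on $\mu$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $(k)_s=k(k-1)\cdots(k-s+1)$. As in [1], $\mathrm{Cov}_M(P\|Q)=P(dP/dQ\ge M)$.

**Definition 1** (Joint coverage). Let $\xi\ll\mu^{\otimes k}$ be a finite symmetric measure with mass $|\xi|$ and $s$-point marginals $\xi_s$. Its *correlation functions* and its *scale* are
$$r_s^\xi=(k)_s\frac{d\xi_s}{d\mu^{\otimes s}},\qquad R(\xi)=\max_{1\le s\le k}\|r^\xi_s\|_\infty^{1/s}.$$
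We write $r_s=r_s^\nu$. The *joint coverage* is
$$\mathrm{JCov}_R(\nu\|\mu)=\inf\{1-|\xi|:\ 0\le\xi\le\nu,\ R(\xi)\le R\}.$$

We always have $R(\nu)\ge k$. For $k=1$, joint coverage equals $\mathbb E_\mu(d\nu/d\mu-R)_+$, which lies between $\frac12\mathrm{Cov}_{2R}$ and $\mathrm{Cov}_R$. For general $k$, discarding every tuple that has a subtuple with $r_s>(kM)^s$ gives
$$\mathrm{JCov}_{kM}(\nu\|\mu)\le\sum_{s=1}^k\binom ks\mathrm{Cov}_{M^s}(\nu_s\|\mu^{\otimes s}).\tag{1}$$

Next let $\sigma$ be a measure on the $k$-subsets of a finite set $V$. Write $\sigma[S]=\sigma\{x:x\supseteq S\}$ and $\sigma[a]=\sigma[\{a\}]$. We call $\sigma$ *$q$-spread* if $\sigma[S]\le q^{|S|}$ for all nonempty $S$. A *tilt* of $\sigma$ is a probability measure proportional to $\sigma(x)\prod_{a\in x}z_a$, where $z\ge0$. One example is $\sigma_G=\sigma(\cdot\mid x\subseteq G)$. For $h\in\mathbb R^V$ we put $h(x)=\sum_{a\in x}h_a$.

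**Definition 2** (Spectral independence). A distribution $\sigma$ is *$C$-independent* if every tilt $\tau$ of $\sigma$ satisfies
$$\mathrm{Var}_\tau\,h(x)\le C\sum_a\tau[a]h_a^2\qquad\text{for all }h\in\mathbb R^V.$$
For a list $\mathbf y\in\mathcal X^m$, let $\nu^{\mathbf y}$ be the distribution on $k$-subsets $I\subseteq[m]$ proportional to $\lambda(\mathbf y_I)$, when it exists. The constant $C(\lambda)$ is the least $C\ge1$ for which every $\nu^{\mathbf y}$ is $C$-independent.

This is spectral independence [6] under all external fields, also known as $(1/C)$-fractional log-concavity [7]. Cauchy–Schwarz gives $C(\lambda)\le k$ for every $\lambda$. The case $C(\lambda)=1$ means that the generating polynomials are log-concave. It includes determinants of positive semidefinite kernels [10] and indicators of matroid bases [9], multiplied by arbitrary one-point weights.

## 3 Main Results

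### 3.1 Upper Bounds for Sampling

Our first bound holds for every interaction and allows heavy tails.

**Theorem 3.** *Let $0<\varepsilon\le1/2$. For every $\lambda$ and $n$ there is a blind sampler whose output law is within $\varepsilon$ of $\nu$ in total variation whenever, for some $R$,*
$$n\gtrsim C(\lambda)\,R\,\log^4(2k/\varepsilon)\qquad\text{and}\qquad\mathrm{JCov}_R(\nu\|\mu)\lesssim\frac{\varepsilon}{C(\lambda)\log^4(2k/\varepsilon)}.$$

For example, suppose that the Rényi divergences of order $\alpha>1$ satisfy $D_\alpha(\nu_s\|\mu^{\otimes s})\le sD$ for all $s$. By (1), joint coverage is at most $\eta\le1$ at $R=ke^D(2k/\eta)^{1/(\alpha-1)}$. The cost is thus exponential only in the divergence per point.

When the correlation functions are bounded, a simpler sampler gives a pointwise guarantee and a better dependence on $\varepsilon$.

**Theorem 4.** *Let $0<\varepsilon\le1/2$. There is a blind sampler, whose only parameters are $n$, $k$ and $\varepsilon$, with output law $\pi\ge(1-\varepsilon)\nu$ whenever*
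$$n\gtrsim C(\lambda)\,R(\nu)\,\log^4(2k)\,\log(1/\varepsilon).$$

For $k=1$ this is the rejection sampling rate $\|d\nu/d\mu\|_\infty\log(1/\varepsilon)$.

### 3.2 Lower Bounds

Joint coverage is necessary on every instance.

**Proposition 1.** *For every $\lambda$ and $\mu$, the output law $\pi$ of any sampler with $n$ draws satisfies $\mathrm{TV}(\pi,\nu)\ge\mathrm{JCov}_n(\nu\|\mu)$. If $\pi\ge(1-\varepsilon)\nu$, then $n\ge(1-\varepsilon)R(\nu)$.*

So when $C(\lambda)$ is bounded, knowing the proposal is worth only logarithmic factors in sample size and accuracy. The next result shows that blind samplers must pay for $C(\lambda)$.

Its second part concerns spin systems. Let $\mathcal X=[k]\times\Sigma$ with $\Sigma$ finite. We call $\lambda$ *$B$-soft* if it is positive exactly on tuples with one spin at each site, and changing one spin changes it by a factor of at most $B$. A *site proposal* picks a uniform site $i$ and then a spin from an arbitrary law $\mu_i$.

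**Theorem 5.** *There is a universal constant $\varepsilon_0>0$ such that the following hold.*

*(a) For all integers $1\le c\le k$ and all $R\ge4k$, there are an interaction with $C(\lambda)\le c$ and two proposals, each with $R(\nu)\le R$, such that a blind sampler with total variation error at most $\varepsilon_0$ on both needs $n\gtrsim cR$.*

*(b) For every $B$-soft $\lambda$, the least $n$ at which a blind sampler has error at most $\varepsilon_0$ on all site proposals satisfies*
$$B^{-2}\,k\,C(\lambda)\lesssim n\lesssim B\,k\,C(\lambda)\log^4(2k).$$

Part (b) gives spectral independence a statistical meaning. For bounded $B$, it is the number of draws per site needed to simulate the system in an unknown external field, up to logarithmic factors.

### 3.3 Comparison to Estimation

**Proposition 2.** *Suppose that $R(\nu)<\infty$. Put $\chi^2=\chi^2(\nu_1\|\mu)$ and let $0<\varepsilon\le\min\{1/2,\ k^2\chi^2/(12R(\nu))\}$. There is a proposal $\mu'$ with $\mu/2\le\mu'\le2\mu$ such that estimating $Z$ within a factor $1\pm\varepsilon$, with probability $2/3$ under both $\mu$ and $\mu'$, requires*
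$$n\gtrsim k^2\chi^2/\varepsilon^2.$$

Suppose that $C(\lambda)=O(1)$, $R(\nu)\asymp kM$ and $\chi^2\asymp M$. Then sampling takes $\widetilde O(kM)$ draws, while estimation takes $\Omega(k^2M/\varepsilon^2)$. The latter order is attained by averaging $\lambda$ over all $k$-subsets of the draws; see (4) below.

## 4 Application: Log-Concave Interactions and Domain Sparsification

For log-concave interactions, joint coverage reduces to the ordinary coverage of one marginal.

**Theorem 6.** *If $C(\lambda)=1$, then $R(\nu)\le ek\|d\nu_1/d\mu\|_\infty$. Moreover, for every $M>0$,*
$$\mathrm{JCov}_{ekM}(\nu\|\mu)\le k\,\mathrm{Cov}_M(\nu_1\|\mu),\qquad\mathrm{JCov}_{kM/4}(\nu\|\mu)\ge\tfrac14\min\{1,\ k\,\mathrm{Cov}_M(\nu_1\|\mu)\}.$$

Let $f\ge0$ be convex with $f(1)=0$, and put $\gamma_f(y)=\inf\{t\ge1:f(t)/t\ge y\}$. Block and Shetty show that $\mathrm{Cov}_M\le MD_f/f(M)$ for $M>1$. Theorems 3 and 6 therefore give a blind sampler with
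$$n\lesssim k\,\gamma_f\!\left(O(1)\cdot\frac{k\,D_f(\nu_1\|\mu)\log^4(2k/\varepsilon)}{\varepsilon}\right)\log^4(2k/\varepsilon).$$

Choosing the proposal from estimates of the marginals gives domain sparsification.

**Theorem 7.** *Let $\omega$ be a $(1/\alpha)$-independent distribution on the $k$-subsets of a finite set $E$, where $0<\alpha\le1$. Suppose we are given positive numbers $v_a\ge\omega[a]$. Then one can sample from a law $\pi\ge(1-\varepsilon)\omega$ by sampling from $O(\log(2k)\log(2/\varepsilon))$ tilts of $\omega$, each supported on a ground set of size*
$$O\Big(\alpha^{-1}\log^3(2k)\sum_{a\in E}v_a^\alpha\Big).$$

If $\sum_av_a=O(k)$, this size is $O(\alpha^{-1}k^\alpha|E|^{1-\alpha}\log^3(2k))$. For $\alpha=1$, and in particular for every weighted matroid, it is $O(k\log^3(2k))$. This is optimal up to the logarithmic factor.

## 5 Proof Techniques for Upper Bounds

### 5.1 The Samplers

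Let $C=C(\lambda)$. For an integer $N\ge2k$, set
$$p=\frac1N,\qquad L=\lceil4\log N\rceil+30,\qquad\beta=\frac1{200\,CL^3},\qquad q=\frac{\beta p}{10^4}.\tag{2}$$
Since $C\le k\le N/2$, we have $q\ge e^{-L}$ and $2k\le e^L$.

Let $\omega$ be a distribution on the $k$-subsets of a finite set $V$. From a $k$-set $x$, form a *batch* $G$ by adding each other element of $V$ independently with probability $p$.

- A *plain step* draws the next state from $\omega_G$.
- A *capped step* draws it from the $(22q/p)$-spread distribution that minimizes $\mathrm{KL}(\cdot\|\omega_G)$.

If $\omega_G$ is undefined, or if no feasible distribution has finite divergence, the state does not change.

**Proposition 3.** *Let $\omega$ be $C$-independent.*

*(a) If $\omega$ is $q$-spread, then $9L$ plain steps from any $k$-set produce a law within $2e^{-L}$ of $\omega$ in total variation.*

*(b) Suppose that some $q$-spread measure $\xi\le\omega$ has mass $1-\eta$. Start from a uniform $k$-set, and take $9L$ capped steps followed by $L$ plain steps. The resulting law is within $O(e^{-L}+CL^4\eta)$ of $\omega$.*

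We run these walks with $\omega=\nu^{\mathbf y}$, where $\mathbf y$ is a *pool* of $m=k+Nb$ points and $b$ is a parameter. A pool entry is drawn from $\mu$ only when it is first needed. We skip any step whose batch has more than $k+2b$ elements. Each step therefore costs at most $2b$ draws, even though the pool is much larger.

### 5.2 Contraction via Coupled Deletions

**Proof sketch of Proposition 3.** A batch can be generated by starting from $V$ and deleting random elements outside the current state. If the state has law $\omega$, then the restrictions of $\omega$ form a martingale, and spectral independence keeps them spread. For other initial laws the restrictions drift, and some marginals can approach one. This is the main obstacle.

We cancel the drift with an external field $u$. The corrected process $\rho_t$ is a martingale with mean $\omega$ for every initial law, so it stays spread (Lemma 3). The size of $u$ is controlled by the initial relative entropy (Lemma 4). The actual restriction $\omega_G$ is the tilt of $\rho_t$ by $u$. Since $\rho_t$ has small marginals, this tilt costs only a fraction of the initial entropy, so each step contracts.

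With heavy tails, the field could amplify the part of $\omega$ that is not spread. Capped steps prevent this. $\blacksquare$

## 6 Discussion and Related Work

Our bounds count draws, not evaluations of $\lambda$, and the capped step is a convex program of exponential size. We have not optimized the logarithmic factors. The coverage tolerance in Theorem 3 is smaller than that in Proposition 1 by a factor $C(\lambda)\log^4(2k/\varepsilon)$. Also, $C(\lambda)$ is a worst case over proposals, so it can overstate the cost of a particular instance.

**Sampling from proposals.** Block and Polyanskiy [2] treat $k=1$ with normalized weights, and [1] removes the normalization. The plain step is a set version of iterated importance resampling [14]. Estimators that recombine draws are studied in [15]. Morina et al. [19] construct exact samplers for rational functions of an unknown finite distribution.

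**Domain sparsification.** Anari and Dereziński [3] reduce log-concave sampling to domains of size $\mathrm{poly}(k)$. Anari et al. [4] obtain size $|E|^{1-\alpha}\mathrm{poly}(k)$ under the weaker hypothesis of entropic independence. The closest work is [5], which analyzes essentially the plain walk and uses the strong Rayleigh property to control marginals under deletion. Our coupling and potential function replace that property. Theorem 7 takes the marginal overestimates as given, whereas [5] also computes them.

**Spread measures and localization.** Spread measures come from the study of thresholds [12, 20], where random deletion processes appear in [13]. Lemma 1(a)–(c) are known consequences of fractional log-concavity [4, 8]. Tracking entropy along a measure-valued martingale follows Chen and Eldan [11]. Entropy bounds from martingales driven by common noise appear in the Gaussian setting in [16]. The moment calculation in Lemma 2 is of the type used in [18].

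## Appendix A: Technical Lemmata

We write $\sigma(\phi)=\sum_x\sigma(x)\phi(x)$. We repeatedly use the Gibbs inequality
$$\tau(\phi)\le\sum_x\tau(x)\log\frac{\tau(x)}{\xi(x)}+\log\xi(e^\phi),$$
which holds for a probability measure $\tau$ and a finite measure $\xi$.

### A.1 Consequences of Spectral Independence

**Lemma 1.** *Let $\sigma$ be $C$-independent with $C\ge1$, and let $\tau$ be any distribution on $k$-sets.*

*(a) $\log\sigma(e^{u(x)})\le C^{-1}\sum_a\sigma[a](e^{Cu_a}-1)$ for all $u\in\mathbb R^V$.*

*(b) $\sum_{a:\,\tau[a],\sigma[a]\le\beta}(\tau[a]-\sigma[a])^2\le2\beta C\,\mathrm{KL}(\tau\|\sigma)$.*

*(c) $\sigma[S]\le\prod_{a\in S}(e\sigma[a])^{1/C}$.*

*(d) Replacing each selected element independently by a random one of several copies preserves $C$-independence.*

*Proof.* Put $c_a=e^{Cu_a}-1$ and $F(t)=\log\sigma\big(\prod_{a\in x}(1+tc_a)^{1/C}\big)$. Let $\sigma_t$ be the corresponding tilt and let $h_a=c_a/(1+tc_a)$. Then
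$$F''(t)=C^{-2}\,\mathrm{Var}_{\sigma_t}h(x)-C^{-1}\sum_a\sigma_t[a]h_a^2\le0.$$
Hence $F(1)\le F'(0)$, which is (a).

Apply the Gibbs inequality and (a) with $u_a=C^{-1}\log(\tau[a]/\sigma[a])$, taking limits where marginals vanish. This gives
$$\sum_ad(\tau[a],\sigma[a])\le C\,\mathrm{KL}(\tau\|\sigma),\qquad d(s,t)=s\log\frac st-s+t\ge\frac{(s-t)^2}{2\max(s,t)},$$
and (b) follows. For (c), take $\tau=\sigma(\cdot\mid x\supseteq S)$ and keep only the terms with $a\in S$.

For (d), a tilt of the copied measure is a copied version of a tilt $\tau$ of $\sigma$. Let $\bar h_a$ and $s_a^2$ be the mean and variance of $h$ over the copies of $a$. The total variance is
$$\mathrm{Var}_\tau\bar h(x)+\sum_a\tau[a]s_a^2\le C\sum_a\tau[a](\bar h_a^2+s_a^2).\qquad\blacksquare$$

### A.2 The Pool

Let $\mathbf y$ consist of a tuple $x\in\mathcal X^k$ followed by $Nb$ independent draws from $\mu$. Call $x$ *regular* if, almost surely, $r_{|J|}(\mathbf y_J)\le R(\nu)^{|J|}$ for all $J$ with $1\le|J|\le k$. By Fubini's theorem, $\mu^{\otimes k}$-almost every $x$ is regular. For the same reason, if $x$ is regular then almost surely so is every $k$-tuple taken from $\mathbf y$.

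**Lemma 2.** *Let $x$ be regular and $b\ge8\cdot10^4R(\nu)/\beta$. Put $g=\lambda/Z$ and $W=\binom mk^{-1}\sum_Ig(\mathbf y_I)$. With probability at least $1-5kq$, we have $W\ge1/2$ and $\nu^{\mathbf y}$ is $q$-spread. Moreover, if $I\sim\nu^{\mathbf y}$ (arbitrary when $W=0$), then $\mathbf y_I$ in random order has law within $2\sqrt{kq}$ of $\nu$. No bound on $C(\lambda)$ is used.*

*Proof.* Put $\bar q=q/8\ge R(\nu)/(m-k)$ and $W_S=\binom mk^{-1}\sum_{I\supseteq S}g(\mathbf y_I)$. Let $U\supseteq S\cup[k]$. Grouping the terms according to $J=I\cap U$, and setting $r_0=1$, we get
$$\mathbb E[W_S\mid\mathbf y_U]\le\sum_{S\subseteq J\subseteq U,\ |J|\le k}\frac{r_{|J|}(\mathbf y_J)}{(m)_{|J|}}\le\bar q^{|S|}e^{\bar q|U|}.\tag{3}$$
Expand $W_S^j$ as a sum over $I_1,\dots,I_j$, and use (3) with $U=[k]\cup I_1\cup\dots\cup I_j$. For $j\ge1$ this gives
$$\mathbb EW_S^{j+1}\le\bar q^{|S|}e^{(j+1)k\bar q}\,\mathbb EW_S^j.$$
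In particular, $\mathbb EW\le e^{k\bar q}$ and $\mathbb EW^2\le e^{3k\bar q}$. The sets $I$ disjoint from $[k]$ form a fraction at least $1-k^2/m\ge1-k\bar q$ of all sets, so $\mathbb EW\ge1-k\bar q$. Using only $3k\bar q\le1$, we obtain
$$\mathbb E(W-1)^2\le8k\bar q.\tag{4}$$
Hence $\mathbb P(W<1/2)\le4kq$.

Let $\theta=6L$. Since $(\theta+1)k\bar q\le\log2$, every nonempty $S$ satisfies $\mathbb EW_S^{1+\theta}\le(2\bar q)^{\theta|S|}\mathbb EW_S$. Also $\sum_{|S|=s}W_S=\binom ksW$. By Markov's inequality,
$$\mathbb P\big(\exists S\ne\emptyset:W_S>(4\bar q)^{|S|}\big)\le2\sum_{s\ge1}\binom ks\Big(\frac{2^{-\theta}}{4\bar q}\Big)^s\le4e^{-2L}\le kq.$$
Outside these two events, $\nu^{\mathbf y}[S]=W_S/W\le q^{|S|}$.

Finally, let $\phi:\mathcal X^k\to[0,1]$ be symmetric, and define $W_\phi$ like $W$ with $g\phi$ in place of $g$. Then $\mathbb E[\phi(\mathbf y_I)\mid\mathbf y]\ge W_\phi-|W-1|$ and $\mathbb EW_\phi\ge(1-k\bar q)\nu(\phi)$. By (4), the total variation distance is at most $k\bar q+\sqrt{8k\bar q}\le2\sqrt{kq}$. $\blacksquare$

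## Appendix B: Proof of Proposition 3

### B.1 The Coupled Process

Let $\pi$ be any law on $k$-sets, and put $T=\log N\le L$. Draw $X\sim\pi$ and delete each element of $V\setminus X$ at an independent exponential time of rate one. Let $G_t$ be the set that remains at time $t$. Then $G_T$ is the batch.

All sets $x\subseteq G_t$ give the same likelihood to the deletion history. The conditional law of $X$ is therefore $\pi_t=\pi_{G_t}$. We work in the filtration of $(G_t)$. There $\pi_t$ is a martingale, and $a\in G_t$ is deleted at rate $1-\pi_t[a]$.

Define a field $u(t)\in\mathbb R^V$ and a tilt $\rho_t$ of $\omega$ by
$$\rho_t(x)\propto\omega(x)\,\mathbf 1[x\subseteq G_t]\,e^{-\sum_{a\in x}u_a(t)},\qquad\dot u_a=\frac{P_a-Q_a}{1-Q_a},\qquad u(0)=0,$$
where $P_a=\pi_t[a]$ and $Q_a=\rho_t[a]$. Let $\zeta$ be the first time at which $\max_aQ_a\ge\beta$.

We stop all processes at $\zeta\wedge T$. They are then well defined, bounded, and absolutely continuous between finitely many jumps. The *drift* of a process is its time derivative plus the sum of its possible jumps, weighted by their rates.

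Write $x_a=\mathbf 1[a\in x]$. Deleting $a$ multiplies $\rho_t(x)$ by $(1-x_a)/(1-Q_a)$. The drift of $\rho_t(x)$ is thus
$$-\rho_t(x)\sum_{a\in G_t}\Big(\dot u_a+\frac{1-P_a}{1-Q_a}\Big)(x_a-Q_a)=-\rho_t(x)\sum_{a\in G_t}(x_a-Q_a)=0.$$
So $\rho_t$ is a martingale with mean $\omega$. It follows that the drift of $\mathrm{KL}(\rho_t\|\omega)$ is $\sum_a(1-P_a)\log\frac1{1-Q_a}\le2k$, and hence
$$\mathbb E\,\mathrm{KL}(\rho_{\zeta\wedge T}\|\omega)\le2kL.\tag{5}$$

Let $H_t=\{a:P_a>\beta\}$. Split the field as $u=\ell+w$, where $\ell(0)=0$ and $\dot\ell_a=\dot u_a\mathbf 1[a\in H_t]$. Then
$$0\le\dot\ell_a\le P_a,\qquad|\dot w_a|\le2\beta.$$

### B.2 The Coupled Process Stays Spread

**Lemma 3.** *Let $\xi\le\omega$ be $q'$-spread, where $q\le q'\le100q$. Put $\xi_t=(\xi/\omega)\rho_t$ and $\delta_t=4q'e^{(1+1/L)t}$, so that $\delta_T\le4eq'/p\le\beta/9$. With probability at least $1-e^{-2L}$,*
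$$\xi_t[S]\le\prod_{a\in S}\delta_te^{-\ell_a(t)}\qquad\text{for all }S\ne\emptyset\text{ and all }t\le\zeta\wedge T.\tag{6}$$
*If $|\xi|=1-\eta$, then outside a further event of probability at most $2\eta/\beta$ we also have $\zeta>T$ and $|\xi_T|\ge1/2$.*

*Proof.* Put $\theta=6L$ and $\Delta_a=\frac12\delta_te^{-\ell_a}$, so that $e^{-L}\le\Delta_a\le\beta/2$. Define
$$y_S=\frac{\xi_t[S]}{\prod_{a\in S}\Delta_a},\qquad\Phi_S=\xi_t[S]\,y_S^\theta,\qquad\Phi=\sum_{S\ne\emptyset}\Phi_S.$$
We always have $\sum_{|S|=s}\xi_t[S]\le\binom ks$. Initially $y_S\le2^{-|S|}$, so initially $\Phi\le2k2^{-\theta}$.

Fix $S$ with $\xi_t[S]>0$. Let $\tau$ be the normalized restriction of $\xi_t$ to the supersets of $S$. Deleting $a$ multiplies the martingale $\xi_t[S]$ by $j_a=(1-\tau[a])/(1-Q_a)$. With $\psi(j)=j^{1+\theta}-1-(1+\theta)(j-1)\ge0$, the drift of $\Phi_S$ is
$$\Phi_S\Big[\sum_{a\in G_t}(1-P_a)\psi(j_a)-\theta\sum_{a\in S}\big(1+1/L-\dot\ell_a\big)\Big].$$
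Since $j_a\le1/(1-\beta)$ and $(1+1/\theta)(1-\beta)^{-\theta-1}\le2$, Taylor's theorem gives $\psi(j_a)\le\theta^2(\tau[a]-Q_a)^2$. We separate three kinds of elements.

*Elements of $S$.* Here $j_a=0$ and $\psi(0)=\theta$. Since $\dot\ell_a\le P_a$, their total contribution from both sums is at most $-(\theta/L)|S|\Phi_S=-6|S|\Phi_S$.

*Elements outside $S$ with $\tau[a]\le\beta$.* Since $\xi_t\le\rho_t$,
$$\mathrm{KL}(\tau\|\rho_t)\le\log\frac1{\xi_t[S]}\le L|S|+\log\frac1{y_S}.$$
Considering $y\ge2^{-s}$ and $y<2^{-s}$ separately shows that $y^\theta\log(1/y)\le s(y^\theta+2^{-\theta s})$. Also $2\theta^2\beta C\le1/(2L)$. By Lemma 1(b), these elements contribute at most
$$|S|\Phi_S+\frac{|S|}{2L}\,\xi_t[S]\,2^{-\theta|S|}.$$

*Elements outside $S$ with $\tau[a]>\beta$.* Here $\psi(j_a)\le\theta^2\tau[a]$, and
$$\Phi_{S\cup\{a\}}=\Phi_S\,\tau[a]\,(\tau[a]/\Delta_a)^\theta\ge2^\theta\tau[a]\,\Phi_S.$$
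Summed over both $S$ and $a$, their contribution is at most $\theta^22^{-\theta}\sum_S|S|\Phi_S\le\sum_S|S|\Phi_S$.

Adding the three bounds, the drift of $\Phi$ is at most
$$\frac1{2L}\sum_ss\binom ks2^{-\theta s}\le\frac{k2^{-\theta}}L.$$
The maximal inequality for nonnegative supermartingales gives $\mathbb P(\sup_t\Phi\ge1)\le3k2^{-\theta}\le e^{-2L}$. When $\Phi<1$, we have
$$\xi_t[S]\le\prod_{a\in S}\Delta_a^{\theta/(1+\theta)}\le\prod_{a\in S}2\Delta_a,$$
which is (6).

Finally, $1-|\xi_t|$ is a nonnegative martingale with mean $\eta$. It stays below $\beta/2$ except with probability $2\eta/\beta$. If it does and (6) holds, then $Q_a\le\beta/9+\beta/2<\beta$ at time $\zeta\wedge T$. This forces $\zeta>T$. $\blacksquare$

### B.3 The Field Is Small

**Lemma 4.** *In the setting of Lemma 3, suppose that $D=\sum_x\pi(x)\log(\pi(x)/\xi(x))<\infty$. Let $\mathcal G$ be an event on which $\zeta>T$ and (6) holds. Then, at time $T$,*
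$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\ell\|_1\big]\le4L^2D,\qquad\mathbb E\big[\mathbf 1_{\mathcal G}\|w\|_2^2\big]\le D,\qquad\mathbb E\big[\mathbf 1_{\mathcal G}\|u\|_2^2\big]\le8L^3D.$$

*Proof.* Let $\zeta'$ be the minimum of $\zeta$ and the first time at which (6) fails. We work before $\zeta'$. Put
$$D_t=\sum_x\pi_t(x)\log\frac{\pi_t(x)}{\xi_t(x)}=\mathrm{KL}(\pi_t\|\rho_t)+\pi_t\Big(\log\frac\omega\xi\Big).$$
The last term is a nonnegative martingale. The jumps of the first term contribute
$$-\sum_{a\in G_t}(1-P_a)\log\frac{1-P_a}{1-Q_a}$$
to the drift. This is nonpositive by the log-sum inequality, because $1-P_a$ and $1-Q_a$ both sum to $|G_t|-k$. The drift of $D_t$ is therefore at most $\sum_a\dot u_a(P_a-Q_a)$.

For elements outside $H_t$, Lemma 1(b) gives
$$\sum_{a\notin H_t}\dot u_a(P_a-Q_a)\le\|\dot w\|_2^2\le4\beta CD_t.\tag{7}$$

For elements of $H_t$, take $\phi(x)=\sum_{a\in x\cap H_t}\log(P_a/\delta_t)$. By (6),
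$$\xi_t(e^\phi)\le\sum_{S\subseteq H_t}\xi_t[S]\prod_{a\in S}\frac{P_a}{\delta_t}\le\prod_{a\in H_t}(1+P_a).$$
The Gibbs inequality then yields $\sum_{a\in H_t}P_a\log\frac{P_a}{e\delta_t}\le D_t$. On $H_t$ we have $P_a\ge e^2\delta_t$, and $s\mapsto s/\log\frac s{e\delta_t}$ is increasing in that range. Also $\log\frac1{e\delta_t}\ge1+T-t$. Hence
$$\sum_{a\in H_t}P_a\le D_t,\qquad\sum_{a\in H_t}\dot u_a(P_a-Q_a)\le\sum_{a\in H_t}P_a^2\le\frac{D_t}{1+T-t}.\tag{8}$$

By (7), (8) and Grönwall's inequality, for $t\le T$,
$$\mathbb ED_{t\wedge\zeta'}\le(1+T)e^{4\beta CT}D\le4LD.$$
The same two displays give $\|\dot\ell\|_1\le D_t$, $\|\dot w\|_2^2\le4\beta CD_t$ and $\|\dot u\|_2^2\le2D_t$. Integrating in time proves the lemma, using Cauchy–Schwarz for the last two bounds and $16\beta CL^3\le1$. $\blacksquare$

We will discard exceptional events as follows. Suppose that $\mathcal G\subseteq\{\zeta>T\}$ has probability at least $1-\kappa\ge1/2$. Let $\sigma$ be the law from which a step draws its output, and put $\pi'=\mathbb E[\sigma\mid\mathcal G]$. Then $\pi'$ is within $\kappa$ of the true output law in total variation. The martingale property gives $\mathbb E[\rho_T\mid\mathcal G]\le\omega/(1-\kappa)$. By joint convexity,
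$$\mathrm{KL}(\pi'\|\omega)\le2\,\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathrm{KL}(\sigma\|\rho_T)\big]+2\kappa.\tag{9}$$
We then analyze the next step starting from $\pi'$. The total variation errors add over the steps.

### B.4 Proof of Part (a)

Apply Lemma 3 with $\xi=\omega$, and let $\mathcal G$ be its good event. We may take $\kappa=e^{-2L}$. On $\mathcal G$, write $\rho=\rho_T$. The output law is $\sigma=\omega_{G_T}\propto\rho\,e^{u(x)}$.

Among distributions on $k$-subsets of $G_T$, the law $\sigma$ minimizes $\mathrm{KL}(\cdot\|\omega)$. So (5) shows that $\mathrm{KL}(\pi'\|\omega)\le4kL\le e^{3L}$ after the first step, for every starting set.

For later steps, put $D=\mathrm{KL}(\pi\|\omega)$ and $K=\mathrm{KL}(\sigma\|\rho)$. Jensen's inequality and $\ell\ge0$ give
$$K\le\sigma(u)-\rho(u)\le\sigma(\ell)+\sigma(w)-\rho(w).$$
Define the nonnegative quantities
$$A_1=\log\rho\big(e^{(1+1/L)\ell(x)}\big),\qquad A_2=\log\rho\big(e^{4L(w(x)-\rho(w))}\big).$$
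Two applications of the Gibbs inequality give
$$K\le\frac L{L+1}(K+A_1)+\frac1{4L}(K+A_2),\qquad\text{and hence}\qquad K\le4LA_1+A_2.$$
Expand $\prod_{a\in x}\big(1+(e^{(1+1/L)\ell_a}-1)\big)$ over the subsets of $x$. Then (6) and $\ell_a\le L$ yield
$$A_1\le\beta\sum_a\big(e^{\ell_a/L}-e^{-\ell_a}\big)\le2\beta\|\ell\|_1.$$
Since $4LC|w_a|\le8\beta CL^2\le1$, Lemma 1(a) yields
$$A_2\le16L^2C\beta\|w\|_2^2\le\|w\|_2^2/100.$$
By Lemma 4, $\mathbb E[\mathbf 1_{\mathcal G}K]\le(32\beta L^3+1/100)D\le D/4$. Thus (9) gives
$$\mathrm{KL}(\pi'\|\omega)\le D/2+2\kappa.$$

After $9L$ steps, the divergence is at most $e^{3L}2^{-8L}+4\kappa\le5e^{-2L}$. By Pinsker's inequality, the true law is within $9Le^{-2L}+\sqrt{5/2}\,e^{-L}\le2e^{-L}$ of $\omega$. $\blacksquare$

### B.5 Proof of Part (b)

Put $\kappa=2e^{-2L}+2\eta/\beta$. We may assume $\kappa\le1/2$, since otherwise the claim is trivial.

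**Capped steps.** We maintain the invariant that $\pi$ is $88q$-spread. It holds at the start, because the uniform law is $(k/|V|)$-spread and $k/2\le\sum_a\xi[a]\le q|V|$.

The measure $\xi^+=\min(\omega,\xi+\pi)$ is $100q$-spread. Let $\mathcal G$ be the event on which all conclusions of Lemma 3 hold for $\xi$, and (6) holds for $\xi^+$. Its probability is at least $1-\kappa$.

On $\mathcal G$, the distribution $\tilde\rho=\xi_T/|\xi_T|$ is $(22q/p)$-spread. So the capped step is feasible, and $\tilde\rho$ is a competitor to its minimizer $\sigma$. The invariant is preserved because
$$\pi'[S]\le2(22q/p)^{|S|}\,\mathbb P(S\subseteq G_T)\le2(22q/p)^{|S|}(p+88q)^{|S|}\le(88q)^{|S|}.$$

For the first step, $\tilde\rho\le2\rho_T$ implies
$$\mathrm{KL}(\sigma\|\omega)\le\mathrm{KL}(\tilde\rho\|\omega)\le\log2+2\rho_T\big(\log_+(\rho_T/\omega)\big)\le3+2\,\mathrm{KL}(\rho_T\|\omega).$$
By (5), $\mathrm{KL}(\pi'\|\omega)\le6+8kL\le e^{3L}$.

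For later steps, put $D=\mathrm{KL}(\pi\|\omega)$. Then
$$\sum_x\pi\log\frac\pi{\xi^+}=D+\sum_x\pi\log_+\frac\omega{\xi+\pi}\le D+\sum_x(\omega-\xi)=D+\eta.$$
Let $K=\mathrm{KL}(\sigma\|\rho_T)$ and $\tilde K=\mathrm{KL}(\tilde\rho\|\rho_T)\le2(1-|\xi_T|)$. The measures $\sigma$, $\tilde\rho$ and $\rho_T$ all have marginals at most $\beta$. Since $\omega_{G_T}\propto\rho_Te^{u(x)}$, the optimality of $\sigma$ and Lemma 1(b) give
$$K\le\tilde K+\sigma(u)-\tilde\rho(u)\le\tilde K+\sqrt{2\beta C}\,\|u\|_2\Big(\sqrt K+\sqrt{\tilde K}\Big).$$
Therefore $K\le3\tilde K+4\beta C\|u\|_2^2$. Lemma 4, applied to $\xi^+$, yields
$$\mathbb E[\mathbf 1_{\mathcal G}K]\le6\eta+32\beta CL^3(D+\eta)\le7\eta+D/6.$$
By (9), $\mathrm{KL}(\pi'\|\omega)\le D/2+3\kappa$.

After $9L$ steps, the true law is thus within $9L\kappa$ of some $\pi$ with $\mathrm{KL}(\pi\|\omega)\le7\kappa$. Put $g=\min(\pi/\omega,2)$. Since $d(s,t)\ge s/6$ for $s\ge2t$, we have $\|\pi-g\omega\|_1\le42\kappa$.

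**Plain steps.** Now run the construction of Section B.1 with initial law $\omega$. Then $u=0$, $\rho_t=\omega_{G_t}$, and $\mathbb P(\zeta\le T)\le\kappa$.

A plain step sends $g\omega$ to the measure with density $\mathbb E[\omega_{G_T}(g)\mid X]$ relative to $\omega$. If $0\le g\le2$, this density is within $2\kappa$ in $L^1(\omega)$ of
$$g'=\mathbb E[\rho_{\zeta\wedge T}(g)\mid X].$$
The function $g'$ takes values in $[0,2]$ and has the same mean as $g$.

Let $h_a$ be the covariance of $g$ and $x_a$ under $\rho_t$. Then $\|h\|_2^2$ is the covariance of $g$ and $h(x)$. Cauchy–Schwarz and $C$-independence give $\|h\|_2^2\le\beta C\,\mathrm{Var}_{\rho_t}g$ for $t<\zeta$. The martingale $\rho_t(g)$ has predictable quadratic variation rate $\sum_ah_a^2/(1-Q_a)$, and $\mathbb E\,\mathrm{Var}_{\rho_t}g\le\mathrm{Var}_\omega g$. Hence
$$\mathrm{Var}_\omega g'\le\mathrm{Var}\,\rho_{\zeta\wedge T}(g)\le2\beta CL\,\mathrm{Var}_\omega g\le e^{-2}\,\mathrm{Var}_\omega g.$$

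After $L$ steps, the standard deviation is at most $e^{-L}$ and the mean is within $42\kappa$ of one. The total error is $O(e^{-L}+L\kappa)=O(e^{-L}+CL^4\eta)$. $\blacksquare$

## Appendix C: Proofs of the Upper Bounds

The number of elements added to a batch is binomial with mean $b$. A step is therefore skipped with probability at most $e^{-b/3}$. This is below $e^{-2L}$ for the values of $b$ used here.

### C.1 Proof of Theorem 3

Take $N=\lceil2k/\varepsilon^2\rceil$ and $b=\lfloor(n-k)/(20L)\rfloor$. Use a pool of independent draws, and run the walk of Proposition 3(b). This uses at most $n$ draws.

Choose $\xi\le\nu$ with $R(\xi)\le R$ and mass $1-\eta\ge1/2$, where $\eta\lesssim\varepsilon/(CL^4)$. Then $\nu'=\xi/(1-\eta)$ has scale at most $2R$. By the hypothesis on $n$, Lemma 2 applies to $\nu'$.

Let $W$ and $W'$ be the pool averages for $\nu$ and $\nu'$. The variable $Y=W-(1-\eta)W'$ is nonnegative and has mean $\eta$. On the good event of Lemma 2, we have $W\ge1/4$, the measure $(\nu')^{\mathbf y}$ is $q$-spread, and
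$$\nu^{\mathbf y}\ge(1-Y/W)\,(\nu')^{\mathbf y}.$$
By Proposition 3(b), the output is then conditionally within $O(e^{-L}+CL^4Y)$ of $(\nu')^{\mathbf y}$.

Now average over the pool. Lemma 2 and $\mathrm{TV}(\nu,\nu')\le\eta$ bound the total error by
$$O\big(e^{-L}+CL^4\eta+\sqrt{kq}\big)=O(\varepsilon).$$
Rescaling $\varepsilon$ by a constant completes the proof. $\blacksquare$

### C.2 Proof of Theorem 4

Take $N=2k$, $j=\lceil\log_5(2/\varepsilon)\rceil$ and $b=\lfloor(n-k)/(36jL)\rfloor$. An *epoch* forms a new pool around the current tuple, takes $9L$ plain steps, and returns the selected points in random order. Start with $k$ draws and run $2j$ epochs. This uses at most $n$ draws.

The kernel $\mathsf P$ of an epoch is reversible with respect to $\nu$. To see this, place $x\sim\nu$ at a uniformly random set $I$ of pool positions. The joint density of $(\mathbf y,I)$ is then proportional to $\lambda(\mathbf y_I)$, so $I\sim\nu^{\mathbf y}$ given $\mathbf y$. Each step is reversible for $\nu^{\mathbf y}$, because it resamples $I$ given the batch, and skipping depends only on the batch.

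By Lemma 2 and Proposition 3(a), every regular $x$ satisfies
$$\mathrm{TV}(\mathsf P(x,\cdot),\nu)\le5kq+2\sqrt{kq}+2e^{-L}+9Le^{-2L}\le1/10.$$
Regularity is preserved almost surely, so $\mathrm{TV}(\mathsf P^j(x,\cdot),\nu)\le5^{-j}$.

The law after $j$ epochs therefore dominates $g\nu$ for some $0\le g\le1$ with $\nu(g)\ge1-5^{-j}$. By reversibility, the law after $2j$ epochs dominates $(\mathsf P^jg)\nu$. At every regular point, $\mathsf P^jg\ge1-2\cdot5^{-j}\ge1-\varepsilon$. $\blacksquare$

## Appendix D: Proofs of Lower Bounds

### D.1 Proof of Proposition 1

We may reorder the output uniformly at random, since this harms neither guarantee. Every ordered $s$-tuple of outputs is an ordered $s$-tuple of draws, so $r_s^\pi\le(n)_s\le n^s$. Hence $\min(\pi,\nu)$ has scale at most $n$, and its mass is $1-\mathrm{TV}(\pi,\nu)$.

If $\pi\ge(1-\varepsilon)\nu$, then $(1-\varepsilon)r_s\le n^s$ for all $s$. This gives the second claim. $\blacksquare$

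### D.2 Proof of Theorem 5

Suppose that a blind sampler has error at most $\varepsilon_0$ on two proposals $\mu,\mu'$ with targets $\nu,\nu'$. Data processing and Pinsker's inequality give
$$\mathrm{TV}(\nu,\nu')-2\varepsilon_0\le\sqrt{n\,\mathrm{KL}(\mu\|\mu')/2}.\tag{10}$$

**Part (a).** Let $\mathcal X$ be the disjoint union of sets $A_1$, $A_2$ and $F$, of sizes $c$, $c$ and $k-c$, and one extra point. Let $\lambda$ be the indicator that a tuple is an ordering of $A_1\cup F$ or of $A_2\cup F$. Every tilt of every $\nu^{\mathbf y}$ is a product of independent pieces with at most $c$ points each. Cauchy–Schwarz gives $C(\lambda)\le c$.

Let $\mu^\pm$ give each point of $A_1$, $A_2$ and $F$ the respective masses
$$\frac2R\Big(1\pm\frac1{2c}\Big),\qquad\frac2R\Big(1\mp\frac1{2c}\Big),\qquad\frac2R,$$
and put the remaining mass on the extra point. The three masses are at least $1/R$, so both targets have scale at most $R$.

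The odds of $A_1$ against $A_2$ are at least $e$ under one target and at most $1/e$ under the other. The targets are therefore at distance at least $2/5$. Since $\mathrm{KL}(\mu^+\|\mu^-)\le4/(cR)$, the claim follows from (10).

**Part (b).** Under $\nu$, the conditional law of spin $i$ given the others lies between $\mu_i/B$ and $B\mu_i$. Hence $R(\nu)\le Bk$, and Theorem 4 gives the upper bound.

For the lower bound, define
$$F=\sup\frac{\mathrm{Var}_\nu\sum_ih_i(x_i)}{\sum_i\mathrm{Var}_{\mu_i}h_i}\le kB,$$
where the supremum is over site proposals and functions $h_i$. Lemma 1(d) gives $C(\lambda)\le\max(1,BF)$. If $F<100B$, the trivial bound $n\ge k$ suffices. So assume $F\ge100B$.

Choose $\mu$ and centered functions $h_i$ with $\sum_i\mu_i(h_i^2)=1/F$ and $\mathrm{Var}_\nu\sum_ih_i\ge1/2$. Put $h_i'=h_i\mathbf 1[|h_i|\le1]$ and $H=\sum_ih_i'(x_i)$. Softness and $|h_i-h_i'|\le h_i^2$ imply
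$$\mathbb E_\nu\Big(\sum_i(h_i-h_i')\Big)^2\le\frac BF+\frac{B^2}{F^2}.$$
It follows that $\mathrm{Var}_\nu H\ge1/4$.

For $|t|\le1$, let $\mu_i^t\propto\mu_ie^{th_i'}$. The corresponding target is $\nu^t\propto\nu e^{tH}$. Since $\mu_i^t\le e^2\mu_i$, the definition of $F$ gives $\mathrm{Var}_{\nu^t}H\le e^2$. Integrating twice in $t$ yields
$$\log\mathbb E_\nu e^{\pm(H-\nu(H))}\le e^2/2.$$
So $Y=\log(d\nu^1/d\nu)$ satisfies $\mathbb E_\nu Y^2\ge1/4$ and $\mathbb E_\nu Y^4\lesssim1$. By the Paley–Zygmund inequality, $\mathrm{TV}(\nu,\nu^1)=\frac12\mathbb E_\nu|e^Y-1|$ is at least a universal positive constant.

Finally,
$$\mathrm{KL}(\mu\|\mu^1)=\frac1k\sum_i\mathrm{KL}(\mu_i\|\mu_i^1)\le\frac{e^2}{2kF}.$$
For a small enough $\varepsilon_0$, (10) gives $n\gtrsim kF\ge kC(\lambda)/B$. $\blacksquare$

### D.3 Proof of Proposition 2

Put $A=\|r_1\|_\infty\in[k,R(\nu)]$, $h=r_1/A$, and $v=\mathrm{Var}_\mu h=k^2\chi^2/A^2$. Let $\mu'\propto\mu e^{th}$ with $t=6\varepsilon/(Av)\le1/2$. Then $\mu/2\le\mu'\le2\mu$, and
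$$\mathrm{KL}(\mu\|\mu')=\log\mu\big(e^{t(h-\mu(h))}\big)\le t^2v=\frac{36\varepsilon^2}{k^2\chi^2}.$$
By Jensen's inequality,
$$\log\frac{Z(\mu')}{Z(\mu)}\ge t\int(r_1-k)h\,d\mu-kt^2v=tv(A-kt)\ge3\varepsilon.$$
Since $e^{3\varepsilon}>(1+\varepsilon)/(1-\varepsilon)$, an accurate estimator distinguishes $\mu$ from $\mu'$. Pinsker's inequality completes the proof. $\blacksquare$

## Appendix E: Proofs for the Application

### E.1 Proof of Theorem 6

Apply Lemma 1(a) with $C=1$ to $\nu^{\mathbf y}$, where $\mathbf y$ is a list of independent draws, and let the length of the list grow. U-statistics with integrable kernels converge almost surely to their means [17]. Hence, for bounded $z\ge0$,
$$\mathbb E_\nu\prod_{i=1}^kz(x_i)\le\exp\int(z-1)r_1\,d\mu.\tag{11}$$

Let $A_1,\dots,A_s$ be sets of positive $\nu_1$-measure, and take $z=1+\sum_j\mathbf 1_{A_j}\big/\int_{A_j}r_1\,d\mu$. In the expansion of the left side of (11), keep only the terms that use each $A_j$ exactly once. This gives
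$$\int_{A_1\times\dots\times A_s}r_s\,d\mu^{\otimes s}\le e^s\prod_j\int_{A_j}r_1\,d\mu.$$
Thus $r_s\le e^sr_1^{\otimes s}$ almost everywhere, which bounds $R(\nu)$.

Put $A=\{r_1\ge kM\}$, so that $\int_Ar_1\,d\mu=k\,\mathrm{Cov}_M(\nu_1\|\mu)$. Restricting $\nu$ to tuples that avoid $A$ proves the upper bound on joint coverage.

For the lower bound, put $t=\min\{1,k\,\mathrm{Cov}_M(\nu_1\|\mu)\}$. Choose $h=c\mathbf 1_A$ with $0\le c\le1$ and $\int hr_1\,d\mu=t$, and let $\phi=1-\prod_i(1-h(x_i))$. By (11), $\nu(\phi)\ge1-e^{-t}\ge t/2$. If $\xi\le\nu$ has scale at most $kM/4$, then $\xi(\phi)\le\frac{kM}4\mu(h)\le t/4$. Hence $1-|\xi|\ge t/4$. $\blacksquare$

### E.2 Proof of Theorem 7

Put $R=\sum_a(ev_a)^\alpha$ and $\mu(a)=(ev_a)^\alpha/R$. Let
$$\lambda(a_1,\dots,a_k)=\frac{\omega(\{a_1,\dots,a_k\})}{\prod_i\mu(a_i)}$$
on tuples of distinct points, and let $\lambda=0$ otherwise. The target $\nu$ is then $\omega$ in random order.

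Lemma 1(d) gives $C(\lambda)\le1/\alpha$. Lemma 1(c) gives
$$r_{|S|}(S)=\frac{\omega[S]}{\prod_{a\in S}\mu(a)}\le R^{|S|}.$$

Run the sampler of Section C.2 with $b=O(\alpha^{-1}RL^3)$. It takes $O(L\log(2/\varepsilon))$ steps, where $L=O(\log(2k))$. Each step samples from $\omega$ tilted by the multiplicities in a batch of size at most $k+2b$, and then chooses uniformly among the copies of each selected element. $\blacksquare$
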